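# How Much Interference Reveals about Shared Latent Confounders: Sharp Limits for Main Effects on Irregular, Locally Tree-Like Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been proposed that networked interference carries the information needed to remove latent confounding. We measure this information in a single network of $n$ units with degrees of order $d$. The latent confounders are i.i.d., act on neighbors through unknown smooth functions of a neighborhood average, and confound a unit only through its covariate and its influence on neighbors' treatments. No proxy, instrument or homophily is assumed.

On networks with few short cycles and degrees that differ by constant factors, interference reveals exactly $k\ge2$ moments of this influence, in the minimax sense, when $d^k\ll n\ll d^{k+1}$. This gives the exact limiting minimax risk for the average main effect over compact classes. For $K\ge2$ influence values, Lipschitz mechanisms and $d\to\infty$, uniformly consistent estimation is possible if and only if $d=o(n^{1/(2K-2)})$.

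For Hölder mechanisms, and on a wider class of networks that includes Erdős–Rényi graphs with $\log n\ll d\ll n^{1/4}$, it is possible if and only if $d\to\infty$ and $d=n^{o(1)}$. Once $d$ exceeds a fixed power of $\log n$, the minimax rate is $(\log d/\log n)^{\alpha+\beta}$, where $\alpha$ and $\beta$ are the Hölder exponents.

## I. Introduction

Causal effects on a network are usually estimated under networked unconfoundedness, which requires every confounder of a unit and of its neighbors to be recorded. Consider a tutoring program. A student's motivation affects both enrollment and grades, and it is not recorded, so the assumption fails. Motivation also makes the student's friends more likely to enroll, so it leaves a trace in their treatments.

Chen et al. [1] divide such confounders into those affecting only the unit ($u^i$), only its neighbors ($u^n$), or both ($u^c$). They propose that interference supplies the information needed to recover them. Their identification theorem, however, uses a proxy of the entire confounder, together with dependence between the confounder and the neighbors' covariates. This leaves open how much interference supplies by itself.

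There are two difficulties. First, one unit changes a neighborhood average by $O(1/d)$, which is in general too little to recover its confounder (Section VI). Second, influence runs both ways along an edge, and the two directions produce correlations of the same order.

We address both by comparing pairs of neighbors with different degrees. A unit's own treatment and outcome do not depend on which member of a pair is which. The member of lower degree, however, responds more strongly to the unit. Each pair therefore gives a very noisy measurement of the unit's influence, and products of these measurements estimate its moments.

Under Assumptions 1–3 (i.i.d. confounders, smooth mean aggregation, no hidden private confounding), our contributions are as follows.

- We estimate $k\ge2$ moments of the influence, jointly with the observed variables, when $d\to\infty$ and $d^k=o(n)$. We show that higher moments can be completely hidden when $n=o(d^{k+1})$. Both results hold on the *strongly irregular* networks of Definition 3.
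- On those networks we determine the limiting minimax risk of the main effect, including its constant, and the sharp degree threshold for $K$ latent types.
- On the wider class of *irregular* networks we give a nonparametric estimator that needs no proxy and is rate optimal over Hölder classes for $d$ above a power of $\log n$. The lower bound holds on every network with comparable degrees.

## II. Related Works

**Causal inference under interference** is well developed for observed confounders [3] and for experiments [4], [5]. Variation in group size is a classical response to the reflection problem in linear peer-effect models [6]–[8], and growing degrees can make such models hard to estimate [9]. We borrow the idea of size variation and use it to learn the distribution of a latent confounder.

**Latent confounding in networks** has been handled with proxies or negative controls [1], [10], [11], with links that reveal latent positions [12]–[14], and with models of spatial correlation [15]. Closest in spirit are [1] and the spatial deconfounder [2]. The latter adapts the multiple-cause approach [16], whose limits are discussed in [17], and assumes that a substitute confounder can be recovered for each unit. In our setting the links carry no information about the confounders, and unit-level recovery is in general impossible.

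**Moment methods** underlie our proofs. We use moment matching [18], [19], the relation between average effects and truncated moment problems known from panel data [20], the product bias of series estimators [21], and conditioning on unordered pairs as in matched-pair analysis [22]. The new steps are to extract latent moments from one dependent network and to prove a matching bound on what its entire likelihood reveals.

## III. Notations, Assumptions, Estimands

The network is a fixed, observed, simple undirected graph on $[n]$. Unit $i$ has neighbors $\mathcal N_i$ and degree $d_i$, and $\mathcal N[i]=\mathcal N_i\cup\{i\}$. Throughout,
$$2\le d\le d_i\le\kappa d .$$
We observe $O_i=(X_i,T_i,Y_i)\in[q]\times\{0,1\}^2$. The case $q=1$ means that there is no covariate. An outcome in $[0,1]$ can be replaced by a coin with that mean, which preserves the estimand. The exposure is $Z_i=d_i^{-1}\sum_{j\in\mathcal N_i}T_j$, and $Y_i=Y_i(T_i,Z_i)$.

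**Assumption 1 (Latent Network Model).** The confounders $U_i$ are i.i.d. in a standard Borel space, and $X_i=x(U_i)$. Let $S_i=s(U_i)$ be a centered feature vector of any finite dimension, and let $\bar S_i=d_i^{-1}\sum_{j\in\mathcal N_i}S_j$. Given $\mathbf U=(U_i)_i$, all treatments $T_i$ and potential outcome processes $Y_i(\cdot,\cdot)$ are independent, with
$$P(T_i=1\mid\mathbf U)=F(U_i,\bar S_i),\qquad E[Y_i(t,z)\mid\mathbf U]=\mu(t,z,U_i,\bar S_i).$$

The law of $U$ and the functions $x,s,F,\mu$ are unknown. Noise in $X_i$ can be included in $U_i$.

**Assumption 2 (Regularity).** We have $\|s\|\le L$ and $1/L\le F\le1-1/L$. The derivatives of $F(u,\cdot)$ of orders one to four have operator norm at most $L$. The function $\mu(t,z,u,\sigma)$ is $L$-Lipschitz in $(z,\sigma)$.

**Definition 1 (Average Main Effect).**
$$\tau=\frac1n\sum_iE[Y_i(1,Z_i)-Y_i(0,Z_i)].$$

Put $e(u)=F(u,0)$, $z^*=Ee(U)$ and $\mu_t(u)=\mu(t,z^*,u,0)$. Holding the exposure at the fixed level $z^*$, in the manner of [1], changes $\tau$ by $O(d^{-1/2})$.

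**Definition 2 (Influence and Profile).** Let $\Lambda$ be the matrix with rows $E[1\{X=x\}\nabla_\sigma F(U,0)]$, $x\in[q]$. The *influence* of $u$ is $\phi(u)=\Lambda s(u)\in\mathbb R^q$, and $\Phi=\phi(U)$. Given $U$, draw $T^*\sim\mathrm{Bern}(e(U))$ and then $Y^*\sim\mathrm{Bern}(\mu_{T^*}(U))$. Set $O^*=(X,T^*,Y^*)$. The *profile* $\mathsf P=(\pi,p)$ consists of the law $\pi$ of $\Phi$ and the probabilities $p(o\mid\varphi)=P(O^*=o\mid\Phi=\varphi)$.

Thus $\phi_x(u)/d_i$ is the first-order effect of a neighbor of type $u$ on $P(X_i=x,T_i=1)$. Write
$$\bar\mu_t(\varphi,x)=E[Y^*\mid\Phi=\varphi,X=x,T^*=t],\qquad \tau(\mathsf P)=E[\bar\mu_1(\Phi,X)-\bar\mu_0(\Phi,X)].$$

**Assumption 3 (No Hidden Private Confounding).** Either $e$, or both $\mu_0$ and $\mu_1$, depend on $u$ only through $(x(u),\phi(u))$.

**Definition 3 (Irregular Networks).** Let $D=\lceil d/\kappa\rceil$. A unit is an *anchor with gap $\Delta$* if it lies on no cycle of length three or four and has $D$ disjoint pairs of neighbors $(i_r,i_r')$ with
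$$\delta_r:=1/d_{i_r}-1/d_{i_r'}\ge\Delta .$$
The network is *irregular* if it has at least $n/\kappa$ anchors with gap $1/(\kappa d^{3/2})$. It is *strongly irregular* if it has at least $n/\kappa$ anchors with gap $1/(\kappa d)$ and any two distinct units have at most $\kappa$ common neighbors. In each case $J$ denotes the set of these anchors.

**Discussion on assumptions.** In the language of [1], Assumption 3 holds if $u^i$ is absent or determined by $X$, the feature $s$ determines $u^c$, and $\Lambda$ is injective. Injectivity allows up to $q$ shared dimensions. A scalar example without covariates is $F(u,\sigma)=H(u+\eta\sigma)$ and $s(u)=u$, with an unknown link satisfying $H'>0$ and an unknown $\eta\ne0$. Definition 3 concerns only the observed graph. Section VI gives examples and shows that Assumption 3 cannot be dropped.

Constants $c,C$ depend only on $q,L,\kappa$ and on the class parameters $\varepsilon,\alpha,\beta,B$ introduced below. Constants $C_k$ may also depend on $k$.

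## IV. Latent Moments Determine the Limits of Main Effect Estimation

We first show that low moments of the profile can be estimated. The statistic $\hat M$ is defined in Section V.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $R=2L^3$. There is a constant vector $\varphi_0$, with $\Phi+\varphi_0\in[-R,R]^q$, for which the following holds. Let $|g|\le1$, let $Q$ be a polynomial of degree at most $k$ with $|Q|\le1$ on $[-R,R]^q$, and put $M(g,Q)=E[g(O^*)Q(\Phi+\varphi_0)]$.*

*(a) On an irregular network with $d\ge C$ and $1\le k\le d^{1/5}$,*
$$\|\hat M(g,Q)-M(g,Q)\|_{L^2}\le Ck^{5/2}d^{-1/2}+(Cd)^{2k+2}n^{-1/2}.$$

*(b) On a strongly irregular network with $k\ge2$ and $d\ge C_k$,*
$$\|\hat M(g,Q)-M(g,Q)\|_{L^2}\le C_k\big(d^{-1/2}+\sqrt{d^k/n}\big).$$

Appendix A contains the proof. The shift is harmless, because $E\Phi=0$ makes $\varphi_0$ one of the estimated moments.

For the converse, fix $0<\varepsilon\le1/(8q)$. Call $(\pi,p)$ *admissible* if $\pi$ is a centered law on $[-1,1]^q$ and each $p(o\mid\cdot)$ is continuous and at least $\varepsilon$ on that cube. Two profiles are *$k$-equivalent* if they give the same value to $E[g(O^*)Q(\Phi)]$ for every $g$ and every $Q$ of degree at most $k$.

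Every admissible profile arises from a network model. Fix a smooth function $\gamma$ with bounded derivatives, $|\gamma|\le\varepsilon$, and $\gamma(r)=r$ for $|r|\le\varepsilon/2$. In the *canonical model*, the $\Phi_i$ are i.i.d. with law $\pi$, and the $O_i$ are conditionally independent with
$$P\big(O_i=(x,t,y)\mid\Phi_1,\dots,\Phi_n\big)=p(x,t,y\mid\Phi_i)+(t-\tfrac12)\gamma(\bar\Phi_{i,x}).\tag{1}$$
Here $\bar\Phi_i$ is the neighborhood average. Take $U=(\Phi,X)$ and $s(U)=\Phi$. Then, with dots denoting summation,
$$F((\varphi,x),\sigma)=\frac{p(x,1,\cdot\mid\varphi)+\gamma(\sigma_x)}{p(x,\cdot,\cdot\mid\varphi)} .$$
Hence $\Lambda$ is the identity and the profile is $(\pi,p)$. All probabilities in (1) are at least $\varepsilon/2$, so Assumptions 1–3 hold once $L\ge L_0(q,\varepsilon)$. We assume this bound on $L$ from now on.

**Theorem 2.** *Let two admissible profiles be $k$-equivalent, with influence laws supported in $[-\rho,\rho]^q$, $\rho\le1$. On any network with degrees in $[d,\kappa d]$, the laws of $(O_i)_{i\le n}$ in their canonical models satisfy*
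$$\mathrm{TV}\le(C\rho)^{k+1}\Gamma_k^{1/2}+1\{\rho>\varepsilon/2\}\,Cnd\,e^{-cd},\qquad \Gamma_k=\sum_{j,j'}\Big(\frac{|\mathcal N_j\cap\mathcal N_{j'}|}{d^2}\Big)^{k+1}.$$
*If $\rho\le\varepsilon/2$ and $k\ge\kappa d$, the two laws are equal.*

Appendix B contains the proof. Since $\sum_{j'}|\mathcal N_j\cap\mathcal N_{j'}|\le\kappa^2d^2$, for $k\ge1$ we have
$$\Gamma_k\le\kappa^2n(\kappa/d)^k\ \text{ always},\qquad \Gamma_k\le C_k\,n/d^{k+1}\ \text{ on strongly irregular networks}.\tag{2}$$

Theorems 1 and 2 give the same threshold. For a class $\mathcal C$ of admissible profiles, define
$$\mathcal R_n(\mathcal C)=\inf_{\hat\tau}\sup E|\hat\tau-\tau|,$$
$$\omega_k(\mathcal C)=\sup\{|\tau(\mathsf P)-\tau(\mathsf P')|:\mathsf P,\mathsf P'\in\mathcal C\text{ are }k\text{-equivalent}\}.$$
The supremum in $\mathcal R_n$ runs over all models that satisfy Assumptions 1–3 and have a version of their profile in $\mathcal C$. Compactness refers to weak convergence of $\pi$ and uniform convergence of $p$.

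**Theorem 3.** *Let $\mathcal C$ be a nonempty compact class of admissible profiles, and fix $k\ge2$. Consider strongly irregular networks with $d\to\infty$.*

*(a) If $d^k=o(n)$, then $\limsup\mathcal R_n(\mathcal C)\le\omega_k(\mathcal C)/2$.*

*(b) If $n=o(d^{k+1})$, then $\liminf\mathcal R_n(\mathcal C)\ge\omega_k(\mathcal C)/2$.*

*In particular, $\mathcal R_n(\mathcal C)\to\omega_k(\mathcal C)/2$ when $n^{1/(k+1)}\ll d\ll n^{1/k}$.*

Away from the thresholds, the network is therefore worth exactly $\lfloor\log n/\log d\rfloor$ moments of the influence. This is a minimax statement, and particular mechanisms may reveal more.

**Corollary 1.** *For $K\ge2$, let $\mathcal C_K$ contain the admissible profiles in which $\pi$ has at most $K$ support points and each $p(o\mid\cdot)$ is $1$-Lipschitz. On strongly irregular networks with $d\to\infty$,*
$$\mathcal R_n(\mathcal C_K)\to0\iff d=o\big(n^{1/(2K-2)}\big).$$

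Both results are proved in Appendix C.

Finally, we let $\pi$ be arbitrary. For $\alpha,\beta>0$ and $B\ge1$, let $\mathcal H$ contain the admissible profiles for which, for all $x$ and $t$, the function $P(T^*=1\mid\Phi=\cdot,X=x)$ has $\alpha$-Hölder norm at most $B$ and $\bar\mu_t(\cdot,x)$ has $\beta$-Hölder norm at most $B$. Put $A=4q+10(\alpha+\beta)+6$.

**Theorem 4.** *(a) On every network with degrees in $[d,\kappa d]$,*
$$\mathcal R_n(\mathcal H)\ge c\,\min\{d,\ \log n/\log d\}^{-(\alpha+\beta)}.$$

*(b) On every irregular network,*
$$\mathcal R_n(\mathcal H)\le C\min\{d^{1/A},\ \log n/\log d\}^{-(\alpha+\beta)}.$$

*Hence, on irregular networks, $\mathcal R_n(\mathcal H)\to0$ if and only if $d\to\infty$ and $d=n^{o(1)}$. If $d\ge(\log n)^A$, then $\mathcal R_n(\mathcal H)\asymp(\log d/\log n)^{\alpha+\beta}$.*

*(c) On irregular networks with $d\to\infty$ and $d=n^{o(1)}$, a single estimator is consistent in every fixed model satisfying Assumptions 1–3. Its profile need not be smooth or admissible.*

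Appendix D contains the proof.

## V. Methodology

### A. Pair Module

For an anchor $j$, with $\mathbf e_x$ the coordinate vectors of $\mathbb R^q$, form
$$W_r=\frac{T_{i_r}\mathbf e_{X_{i_r}}-T_{i_r'}\mathbf e_{X_{i_r'}}}{\delta_r},\qquad r=1,\dots,D.$$

### B. Moment Module

For $a\in[q]^l$ and vectors $w_1,\dots,w_D$, let $\mathbb U_a(w)$ be the average of $w_{r_1,a_1}\cdots w_{r_l,a_l}$ over tuples of distinct indices, with $\mathbb U_\emptyset=1$. Obtain $\hat Q(w)$ from $Q$ by replacing each monomial $\varphi_{a_1}\cdots\varphi_{a_l}$ with $\mathbb U_a(w)$. Write $\hat Q_j=\hat Q(W)$ for anchor $j$, and set
$$\hat M(g,Q)=\frac1{|J|}\sum_{j\in J}g(O_j)\hat Q_j .$$

### C. Effect Module

For Theorem 4, take a sufficiently small constant $c$ and set
$$\ell=\big\lfloor c\min\{d^{1/A},\log n/\log d\}\big\rfloor,\qquad\lambda=\ell^{-2(\alpha+\beta)} .$$
If $\ell=0$, return $0$. Otherwise, let $\mathbf b$ list the functions $1\{X=x\}Q(\Phi+\varphi_0)$. Here $Q$ ranges over products of Chebyshev polynomials on $[-R,R]$, of degree at most $\ell$ in each coordinate. The entries of
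$$\mathbf u=E\mathbf b,\qquad\mathbf v_t=E[1\{T^*=t\}Y^*\mathbf b],\qquad\Sigma_t=E[1\{T^*=t\}\mathbf b\mathbf b^\top]$$
are moments $M(g,Q)$ of degree at most $2q\ell$. Estimate them by $\hat M$. Clip the entries of the vectors to $[-1,1]$, and project the matrices onto the positive semidefinite cone in Frobenius norm. Return
$$\hat\tau=\hat{\mathbf u}^\top(\hat\Sigma_1+\lambda I)^{-1}\hat{\mathbf v}_1-\hat{\mathbf u}^\top(\hat\Sigma_0+\lambda I)^{-1}\hat{\mathbf v}_0 .\tag{3}$$

## VI. Examples

**Irregular networks.** Let $\log n\ll\bar d\ll n^{1/4}$. For a fixed large $\kappa$, the Erdős–Rényi graph $G(n,\bar d/n)$ is irregular with probability tending to one. Indeed, all degrees lie in $[\bar d/2,2\bar d]$ by Chernoff's bound. A given unit $j$ lies on a cycle of length at most four with probability $O(\bar d^4/n)$. Given $\mathcal N_j$, the numbers of edges from its neighbors to the complement of $\mathcal N[j]$ are i.i.d. binomial. With probability tending to one, a fixed fraction of them fall below their mean and a fixed fraction exceed it by $\sqrt{\bar d}$. So all but $o(n)$ units are anchors.

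**Strongly irregular networks.** In the same range, give units independent uniform weights $w_i\in\{1,2\}$, and link them with probability $w_iw_j\bar d/n$. Degrees concentrate at two levels, and every unit has order $\bar d$ neighbors at each level. Two units share five neighbors with probability $o(n^{-2})$. So this graph is strongly irregular with probability tending to one. For degrees up to order $\sqrt n$, take the incidence graph of a projective plane, which has girth six, and retain edges with probability proportional to $w_iw_j$. In all these examples the graph is drawn independently of the confounders.

**Individual confounders remain hidden.** In (1), delete the $\gamma$ term of unit $j$ and replace $\Phi_j$ by zero in its neighbors' averages. The original joint law has Kullback–Leibler divergence at most $C(E\|\bar\Phi_j\|^2+d_j/d^2)\le C/d$ from the modified one. In the modified law, $(\Phi_j,O_j)$ is independent of all other observations. Therefore the mutual information satisfies $I(\Phi_j;O_{-j}\mid O_j)\le C/d$, even in regimes where $\tau$ is consistently estimable.

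**Assumption 3 cannot be dropped.** In the construction of Appendix D(a), take $a=b=1/16$ and replace $f(\Phi_i)$ by an independent latent fair sign. The two observed laws then coincide on every network, while their effects differ by at least $1/256$.

## VII. Conclusion

Under Assumptions 1–3, interference alone removes shared latent confounding from the main effect on irregular networks with $d\to\infty$ and $d=n^{o(1)}$. It does so by revealing moments of the confounders' influence. On strongly irregular networks, each further moment costs a factor $d$ in sample size.

Our upper bounds do not cover regular graphs, networks in which almost every unit lies on a short cycle, or confounders that depend on the graph. The rates in Theorem 4 need not match when $d<(\log n)^A$. We have not treated spillover or total effects.

## Appendix A. Proof of Theorem 1

We use two standard facts. The Efron–Stein inequality [23] states that $\operatorname{Var}f\le\frac12\sum_vE(f-f^{(v)})^2$ for a function of independent variables, where $f^{(v)}$ resamples variable $v$. Markov's polynomial inequality [24], applied repeatedly, bounds every partial derivative of $Q$ of order $l$ by $k^{2l}$ on $[-R,R]^q$. Write $\zeta_i=(U_i,T_i)$.

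**Lemma 1.** *The laws of $(U_j,O_j)$ and $(U,O^*)$ are within $Cd^{-1/2}$ in total variation. Under Assumption 3, $|\tau-\tau(\mathsf P)|\le Cd^{-1/2}$.*

*Proof.* We have $E\|\bar S_i\|\le Ld^{-1/2}$. Split
$$T_i-z^*=[T_i-F(U_i,\bar S_i)]+[F(U_i,\bar S_i)-e(U_i)]+[e(U_i)-z^*].$$
The first and third terms are centered and uncorrelated across $i$, and the second is at most $L\|\bar S_i\|$ in absolute value. Hence $E|Z_j-z^*|\le Cd^{-1/2}$. Coupling the Bernoulli draws proves the first claim. The same bounds give $\tau=E[\mu_1(U)-\mu_0(U)]+O(d^{-1/2})$. Finally,
$$\bar\mu_1(\Phi,X)=\frac{E[e(U)\mu_1(U)\mid\Phi,X]}{E[e(U)\mid\Phi,X]}=E[\mu_1(U)\mid\Phi,X]$$
under either alternative in Assumption 3, and likewise for $\bar\mu_0$. ∎

For an anchor $j$, let $\mathcal G_j$ be generated by $U_j$, the *unordered* pairs $\{\zeta_{i_r},\zeta_{i_r'}\}$, and the $\zeta_i$ of the unpaired neighbors. Put $\bar W_r=E[W_r\mid\mathcal G_j]$.

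**Lemma 2.** *Define $\varphi_{0,x}=\frac12E\big[1\{X=x\}\nabla^2F(U,0)[S',S']\big]$, where $S'$ is an independent copy of $S$. On an irregular network:*

1. *Given $U_j$, the $W_r$ are independent, and so are the $\bar W_r$. Both have conditional mean $\phi(U_j)+\varphi_0+O(d^{-1/2})$.*
2. *Given $\mathcal G_j$, the observation $O_j$ and the $D$ ordered pairs are mutually independent.*
3. *$\|\bar W_r\|_\infty\le C$.*

*Proof.* The sets $\mathcal N[i]\setminus\{j\}$, $i\in\mathcal N_j$, are disjoint because $j$ lies on no short cycle. So the $\zeta_i$, $i\in\mathcal N_j$, are independent given $U_j=u$. For a neighbor of degree $b$,
$$P(T_i=1\mid U_i=u',U_j=u)=F_b(u',u):=EF(u',\sigma),\qquad\sigma=\frac{s(u)+S'_1+\dots+S'_{b-1}}b,$$
where the $S_l'$ are independent copies of $S$. Expand $F(u',\cdot)$ to third order at zero. Since the $S_l'$ are centered, the expected cubic term and $E\|\sigma\|^4$ are both $O(b^{-2})$. Therefore, uniformly in $u$ and $u'$,
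$$F_b(u',u)=e(u')+\frac{\nabla F(u',0)\cdot s(u)+\frac12E\nabla^2F(u',0)[S',S']}{b}+O(b^{-2}).\tag{4}$$
Subtract (4) for the two degrees in a pair, and use $d^{-2}/\delta_r\le Cd^{-1/2}$. This gives the conditional mean in claim 1. The variable $\bar W_r$ depends only on $U_j$ and the $r$th unordered pair, which completes that claim.

The conditional law of $O_j$ given $U_j$ and $(\zeta_i)_{i\in\mathcal N_j}$ depends only on $(U_j,\bar S_j,Z_j)$. This vector is $\mathcal G_j$-measurable, and claim 2 follows.

By (4) and the bounds on $F$, the conditional laws of $\zeta_{i_r}$ and $\zeta_{i_r'}$ given $U_j$ have likelihood ratio $1+O(\delta_r)$. Given the unordered pair, its two orderings therefore have probabilities $\frac12+O(\delta_r)$. Reversing the order changes the sign of $W_r$, and $\|W_r\|_\infty\le1/\delta_r$. This proves claim 3. ∎

Note that $\|\phi+\varphi_0\|_\infty\le L^2+L^3/2\le R$.

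**Lemma 3.** *Let $V_1,\dots,V_D$ be independent vectors whose coordinates have absolute mean at most $\eta$ and variance at most $\varsigma^2$. For $a\in[q]^l$ and $l\le D$,*
$$\|\mathbb U_a(V)\|_{L^2}\le\big(\eta+\varsigma\sqrt{l/D}\big)^l .$$

*Proof.* Split each factor into its mean and its centered part. Fix the $b$ positions that receive centered parts, and average over the other indices. The result is an average of products of $b$ centered variables, with coefficients at most $\eta^{l-b}$ in absolute value. Products with different index sets are orthogonal. The norm of this average is thus at most
$$\eta^{l-b}\varsigma^b\binom Db^{-1/2}\le\eta^{l-b}\big(\varsigma\sqrt{l/D}\big)^b.$$
Sum over the choices of positions. ∎

**Bias.** The statistic $\hat Q(w)$ is affine in each $w_r$. By Lemma 2,
$$E[g(O_j)\hat Q(W)]=E[g(O_j)\hat Q(\bar W)].$$
For any $y$, expanding the product shows that the hat operation sends $\prod_h(\varphi_{a_h}-y_{a_h})$ to $\mathbb U_a(w-y)$. Taylor's formula then gives
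$$\hat Q(w)=\sum_{l=0}^k\frac1{l!}\sum_{a\in[q]^l}\partial_aQ(y)\,\mathbb U_a(w-y).\tag{5}$$
Condition on $U_j$ and take $y=\phi(U_j)+\varphi_0$. For $k^5\le d$, Lemmas 2 and 3 yield
$$\|\hat Q(\bar W)-Q(y)\|_{L^2}\le\sum_{l\ge1}\frac{(Ck^{5/2}d^{-1/2})^l}{l!}\le Ck^{5/2}d^{-1/2}.$$
With Lemma 1, this gives the first term in both (a) and (b).

**Variance in (a).** Apply (5) and Lemma 3 to $W$, using $\|W_r\|_\infty\le\kappa d^{3/2}$ and $k^5\le d$. We get $\|\hat Q_j\|_{L^2}\le(Cd^{3/2})^k$. Summands whose anchors are more than four steps apart are independent. Hence $\operatorname{Var}\hat M\le Cd^4(Cd^{3/2})^{2k}/n$, which proves (a).

Part (b) needs a finer argument. Let $\nabla_vf$ denote the difference between two values of $f(\zeta)$ in which $\zeta_v$ is frozen at two fixed points. Let $\mathcal E_v(f)$ be the supremum of $E(\nabla_vf)^2$ over those points.

**Lemma 4.** *For bounded $f$, $\operatorname{Var}f(\zeta)\le C\sum_v\mathcal E_v(f)$.*

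*Proof.* Let $P(t\mid\mathbf u)$ be the probability of the treatment vector $t$. Changing $\zeta_v$ changes its own factor by a bounded ratio, and changes at most $\kappa d$ other factors by ratios $1+O(1/d)$. So $P(t\mid\mathbf u)$ changes by a bounded ratio. Consequently, the conditional density of $\zeta_v$ given $\zeta_{-v}$, relative to $\nu=\mathrm{law}(U)\otimes\mathrm{Unif}\{0,1\}$, is at most $C$.

Let $\bar f_v$ be the $\nu$-average of $f$ over $\zeta_v$, and let $\partial_vf$ be its difference between $T_v=1$ and $T_v=0$. The density bound gives
$$E(f-\bar f_v)^2+E(\partial_vf)^2\le C\mathcal E_v(f).\tag{6}$$
Efron–Stein, applied conditionally, now bounds $E\operatorname{Var}(f\mid\mathbf U)$ as required.

Let $h(\mathbf U)=E[f\mid\mathbf U]$, and let $\mathbf U'$ resample $U_v$. Then
$$h(\mathbf U')-h(\mathbf U)=\sum_t[f(\mathbf U',t)-f(\mathbf U,t)]P(t\mid\mathbf U')+\sum_tf(\mathbf U,t)[P(t\mid\mathbf U')-P(t\mid\mathbf U)].$$
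In the first sum, compare both values of $f$ with $\bar f_v$. The bounded ratio and (6) show that its second moment is at most $C\mathcal E_v(f)$.

In the second sum, change the Bernoulli parameters one at a time. Every intermediate law is at most $CP(\cdot\mid\mathbf U)$, so the absolute value of the sum is at most
$$CE\big[|\partial_vf|\,\big|\,\mathbf U\big]+\frac Cd\sum_{i\in\mathcal N_v}E\big[|\partial_if|\,\big|\,\mathbf U\big].$$
Its second moment is at most $C\mathcal E_v(f)+(C/d)\sum_{i\in\mathcal N_v}\mathcal E_i(f)$. Sum over $v$ and apply Efron–Stein to $h$. ∎

**Variance in (b).** Constants may now depend on $k$. The coefficients of $Q$ are bounded, so it suffices to treat a monomial of degree $m\le k$. Now $\|W_r\|_\infty\le\kappa d$, and Lemma 3 gives $\|\hat Q_j\|_{L^2}\le Cd^{m/2}$.

Given $\zeta$, the outcomes are independent, so $E\operatorname{Var}(\hat M\mid\zeta)\le Cd^m/n$. Put
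$$G_j=E[g(O_j)\mid\zeta],\qquad H_j=G_j\hat Q_j .$$
These are functions of $\zeta_{\mathcal N[j]}$. We have $|G_j|\le1$, and changing one neighbor changes $G_j$ by at most $C/d$. We claim that, for distinct $v,w\in\mathcal N_j$ and uniformly in the frozen points,
$$\|\nabla_w\nabla_vH_j\|_{L^2}\le Cd^{m/2-1},\qquad\|\nabla_j\nabla_vH_j\|_{L^2}\le Cd^{(m-1)/2},\qquad|E\nabla_vH_j|\le C.\tag{7}$$

Single out the pairs containing $v$ or $w$; there are at most two. Group the terms of $\hat Q_j$ according to which of these pairs occur, and in which positions. A group containing $b$ of them is a product of three factors: a coefficient $O(D^{-b})$, $b$ entries of size $O(d)$, and a statistic $\mathbb U_a$ of order $m-b$ in the remaining pairs. By Lemma 3 its norm is $O(d^{(m-b)/2})$, whatever values are frozen. A mixed difference within one pair vanishes, since $\hat Q_j$ is affine in $W_r$ and $W_r$ is additive over the two members.

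Thus $\hat Q_j$, its first differences, and its mixed differences have norms $O(d^{m/2})$, $O(d^{(m-1)/2})$ and $O(d^{m/2-1})$. Also, $\hat Q_j$ does not involve $\zeta_j$. The product rule for differences gives the first two bounds in (7).

For the third, freeze $\zeta_v$ and condition on $\mathcal G_j$, on $T_j$, and on the ordered pair containing $v$, if there is one. This determines $G_j$. By Lemma 2, taking the conditional expectation replaces every other $W_r$ by the bounded vector $\bar W_r$. The exceptional vector has size $O(d)$ and occurs in a fraction $m/D$ of the terms. This proves (7).

Let $f_v=\sum_{j\in J\cap\mathcal N_v}\nabla_vH_j$. For $w\ne v$, at most one anchor $j\in\mathcal N_v$ has $w\in\mathcal N[j]$, since two such anchors would lie on a triangle or a four-cycle. Lemma 4 and (7) therefore give
$$Ef_v^2=\operatorname{Var}f_v+(Ef_v)^2\le Cd\,(d\cdot d^{m-2}+d^{m-1})+Cd^2\le C(d^m+d^2).$$
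If $v\in J$, then also $\|\nabla_vH_v\|_{L^2}\le2\|\hat Q_v\|_{L^2}\le Cd^{m/2}$. A second application of Lemma 4 yields $\operatorname{Var}\sum_jH_j\le Cn(d^m+d^2)$. Since $k\ge2$, we conclude that $\operatorname{Var}\hat M\le Cd^k/n$. ∎

## Appendix B. Proof of Theorem 2

Let the profiles be $(\pi_0,p_0)$ and $(\pi_1,p_1)$. We interpolate between them. Each unit independently draws a label $b_i\sim\mathrm{Bern}(\theta)$ and then $\Phi_i\sim\pi_{b_i}$, and it uses $p_{b_i}$ in (1). Write $\xi_i=(b_i,\Phi_i)$, and let $\nu_b$ be the law of $\xi_i$ given $b_i=b$. For a function $h$ of the data with $|h|\le1$,
$$\frac{\mathrm d}{\mathrm d\theta}E_\theta h=\sum_jE_\theta\int E[h\mid\xi_j=(b,\varphi),\xi_{-j}]\,\mathrm d(\nu_1-\nu_0)(b,\varphi).\tag{8}$$

Let $\mathcal A_j$ be the event that $\|\bar\Phi_i\|_\infty\le\varepsilon/2$ for all $i\in\mathcal N_j$, whichever value in $[-\rho,\rho]^q$ is given to $\Phi_j$. This event depends only on $\xi_{-j}$. It is certain if $\rho\le\varepsilon/2$. Otherwise Hoeffding's inequality gives $P(\mathcal A_j^c)\le Cde^{-cd}$, because the $\Phi_i$ are independent and centered. The complements contribute the second term of the theorem to (8).

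Let $P_i(o)=P(O_i=o\mid\xi)\ge\varepsilon/2$, and put
$$\chi_i=\frac{(T_i-\frac12)\mathbf e_{X_i}}{P_i(O_i)} .$$
Given $\xi$, these vectors are independent, bounded and centered. On $\mathcal A_j$, replacing $\xi_j$ by $(b,\varphi)$ multiplies the conditional likelihood of the data by
$$\frac{p_b(O_j\mid\varphi)+(T_j-\frac12)\gamma(\bar\Phi_{j,X_j})}{P_j(O_j)}\prod_{i\in\mathcal N_j}\Big(1+\frac{\chi_i\cdot(\varphi-\Phi_j)}{d_i}\Big).\tag{9}$$
Let $\Xi_j$ be $1_{\mathcal A_j}$ times the integral of (9) against $\nu_1-\nu_0$. The rest of (8) equals $E_\theta[h\sum_j\Xi_j]$, so it is bounded by $\|\sum_j\Xi_j\|_{L^2}$.

Expand the product to write $\Xi_j=\sum_{I\subseteq\mathcal N_j}\Xi_{j,I}$. The factor indexed by $I$ is a polynomial of degree at most $|I|$ in $\varphi$. By $k$-equivalence, applied to both terms in the numerator of (9),
$$\Xi_{j,I}=0\quad\text{if }|I|\le k.$$
This already proves equality of the laws when $\rho\le\varepsilon/2$ and $k\ge\kappa d$. In general, $|\Xi_{j,I}|\le C(C\rho/d)^{|I|}$.

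Condition on $\xi$. Let $\Xi'_{j,I}$ be the average of $\Xi_{j,I}$ over $O_j$, and let $\Xi''_{j,I}$ be the remainder. The first is a function of $O_I$, and the second is a function of $O_{I\cup\{j\}}$. Each has mean zero in every one of its arguments. Such functions are orthogonal when their sets of arguments differ. Moreover, a set of size $l+1$ can be written as $I\cup\{j\}$ in at most $l+1$ ways. With $c_{jj'}=|\mathcal N_j\cap\mathcal N_{j'}|$, it follows that
$$
\begin{aligned}
\Big\|\sum_j\Xi_j\Big\|_{L^2}^2&\le C\sum_{l>k}\Big(\frac{C\rho}d\Big)^{2l}\Big[\sum_{j,j'}\binom{c_{jj'}}l+(l+1)\sum_j\binom{d_j}l\Big]\\
&\le C\sum_{j,j'}\sum_{l>k}\frac{(C\rho^2c_{jj'}/d^2)^l}{l!}\ \le\ (C\rho)^{2k+2}\,\Gamma_k .
\end{aligned}
$$
Here we used $c_{jj}=d_j$, $l+1\le2^l$, and $c_{jj'}/d^2\le\kappa$. Integrating (8) over $\theta\in[0,1]$ completes the proof. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

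We use the two-point bound. For two models with effects $\tau_0$ and $\tau_1$,
$$\max_bE_b|\hat\tau-\tau_b|\ge\tfrac12|\tau_0-\tau_1|(1-\mathrm{TV}).\tag{10}$$
It follows by integrating the triangle inequality against the minimum of the two laws.

**Theorem 3.** Let $\mathbf m(\mathsf P)$ list the values $E[1\{O^*=o\}Q(\Phi)]$ for monomials $Q$ of degree at most $k$. Both $\mathbf m(\mathsf P)$ and $\tau(\mathsf P)$ are continuous on $\mathcal C$.

(a) The entries of $\mathbf m$ are fixed polynomials in the bounded moments of Theorem 1(b), which include $\varphi_0$. So there are an estimator $\hat{\mathbf m}$ and numbers $r_n\to0$ such that $\|\hat{\mathbf m}-\mathbf m\|\le r_n$ with probability tending to one, uniformly over models.

Return the midpoint of the range of $\tau(\mathsf P')$ over all $\mathsf P'\in\mathcal C$ with $\|\mathbf m(\mathsf P')-\hat{\mathbf m}\|\le r_n$. Return $0$ if there is no such profile. On the event above, the distance to $\tau(\mathsf P)$ is at most
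$$\tfrac12\sup\{|\tau(\mathsf P')-\tau(\mathsf P'')|:\mathsf P',\mathsf P''\in\mathcal C,\ \|\mathbf m(\mathsf P')-\mathbf m(\mathsf P'')\|\le2r_n\}.$$
By compactness this tends to $\omega_k(\mathcal C)/2$. The loss is bounded, so Lemma 1 finishes the proof.

(b) Take a $k$-equivalent pair attaining $\omega_k(\mathcal C)$. Theorem 2 and (2) give $\mathrm{TV}\to0$ for their canonical models. Apply (10) and Lemma 1. ∎

**Corollary 1, sufficiency.** The class $\mathcal C_K$ is compact. By Theorem 3(a), it suffices to show that $\omega_{2K-2}(\mathcal C_K)=0$.

Take two $(2K-2)$-equivalent profiles. The signed measures $p(o\mid\cdot)\pi-p'(o\mid\cdot)\pi'$ live on a common set of at most $2K$ points, and they annihilate all polynomials of degree at most $2K-2$. These polynomials interpolate arbitrary values on any $2K-1$ points.

If the union of the supports has fewer than $2K$ points, all these measures vanish and the effects agree. Otherwise the supports are disjoint, and all the measures are multiples of a single signed measure. Restricting to each support shows that $O^*$ is independent of $\Phi$ in both profiles. The laws of $O^*$ agree, so again the effects agree.

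**Necessity.** Suppose $n/d^{2K-2}$ is bounded along a subsequence. Let $N=2K-1$. Give the point $\rho(2l/N-1)\mathbf e_1$ mass $2^{1-N}\binom Nl$, using even $l\in\{0,\dots,N\}$ for $\pi_0$ and odd $l$ for $\pi_1$. Each law has $K$ support points. Integration against $\pi_0-\pi_1$ is a multiple of an $N$th finite difference, so their moments agree through degree $2K-2$. Their average is symmetric, so both are centered.

In both profiles let $X$ be uniform and independent of $(\Phi,T^*,Y^*)$. Give $(T^*,Y^*)=(1,1),(1,0),(0,1),(0,0)$ the conditional probabilities
$$\tfrac14,\qquad\tfrac14+\tfrac{\varphi_1}8,\qquad\tfrac14-\tfrac{\varphi_1}{16},\qquad\tfrac14-\tfrac{\varphi_1}{16}.$$
These are affine in $\varphi$, so the profiles belong to $\mathcal C_K$ and are $(2K-3)$-equivalent. We have $\bar\mu_0=1/2$ and $\bar\mu_1=2/(4+\varphi_1)$. The $N$th derivative of the latter never vanishes, so the two values of $\tau(\mathsf P)$ differ for every $\rho\in(0,1]$.

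By Theorem 2 and (2), a small fixed $\rho$ gives $\mathrm{TV}\le1/2$ along the subsequence. Then (10) and Lemma 1 keep the risk away from zero. ∎

## Appendix D. Proof of Theorem 4

**(a)** Put
$$k=\min\{\lceil\kappa d\rceil,\lceil\log n/\log d\rceil\},\qquad N=k+1 .$$
Let $\Phi$ be $\rho\mathbf e_1$ times the average of $N$ independent fair signs. The function
$$f(\varphi)=\cos\big(\pi N(1-\varphi_1/\rho)/2\big)$$
evaluates at $\Phi$ to the product of those signs. Thus $f(\Phi)$ is a fair sign orthogonal to every polynomial in $\Phi$ of degree at most $k$.

In the first profile, $O^*$ is uniform and independent of $\Phi$. In the second, $X$ is uniform and independent of $\Phi$, and
$$e=\tfrac12+af,\qquad\bar\mu_0=\tfrac12,\qquad\bar\mu_1=\tfrac12+b(f-2a),$$
where $a=cN^{-\alpha}$ and $b=cN^{-\beta}$. For fixed $\rho$ and small $c\le1/16$, both profiles lie in $\mathcal H$. Since $f^2=1$ on the support,
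$$e\bar\mu_1=\tfrac e2+b(\tfrac12-2a^2)f$$
there. Each $p(o\mid\Phi)$ is therefore $1/(4q)$ plus a multiple of $f(\Phi)$, and the profiles are $k$-equivalent.

Choose the constant $\rho\le\varepsilon/2$ small enough that Theorem 2 and (2) give $\mathrm{TV}\le\frac12\sqrt{n/d^k}$. If $k=\lceil\log n/\log d\rceil$, this is at most $1/2$. If $k=\lceil\kappa d\rceil$, the laws are equal.

We now compute the network effects exactly. The first canonical model has $\tau=0$. In the second, put $h_i=\frac12+q\gamma(\bar\Phi_{i,X_i})\in[\frac38,\frac58]$. This variable is independent of $\Phi_i$. By (1), the untreated conditional mean is $1/2$, and the effect for unit $i$ is
$$E\frac{b(\frac12-2a^2)f(\Phi_i)}{h_i+af(\Phi_i)}=-E\frac{ab(\frac12-2a^2)}{h_i^2-a^2}\le-ab .$$
So (10) gives $\mathcal R_n(\mathcal H)\ge ab/4$. Since $N\le C\min\{d,\log n/\log d\}$, part (a) follows.

**(b)** We analyze (3). The bound is trivial if $\ell=0$, so assume $\ell\ge1$ and fix $t$. On functions of $(\Phi,X)$, use the inner product $\langle f,f'\rangle=E[1\{T^*=t\}ff']$. Let $w=1/P(T^*=t\mid\Phi,X)$, and define $\mathcal B\mathbf a=\mathbf a^\top\mathbf b$. Then
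$$E\bar\mu_t=\langle w,\bar\mu_t\rangle,\qquad\mathbf u=\mathcal B^*w,\qquad\mathbf v_t=\mathcal B^*\bar\mu_t,\qquad\Sigma_t=\mathcal B^*\mathcal B .$$
The operator $\mathcal K=I-\mathcal B(\mathcal B^*\mathcal B+\lambda I)^{-1}\mathcal B^*$ is positive, and
$$\langle f,\mathcal Kf\rangle=\min_{\mathbf a}\big\{\|f-\mathcal B\mathbf a\|^2+\lambda\|\mathbf a\|^2\big\}.$$
By Cauchy–Schwarz,
$$\big|E\bar\mu_t-\mathbf u^\top(\Sigma_t+\lambda I)^{-1}\mathbf v_t\big|=|\langle w,\mathcal K\bar\mu_t\rangle|\le\langle w,\mathcal Kw\rangle^{1/2}\langle\bar\mu_t,\mathcal K\bar\mu_t\rangle^{1/2}.\tag{11}$$

For each $x$, the functions $w$ and $\bar\mu_t$ have bounded Hölder norms of orders $\alpha$ and $\beta$. They extend from the cube to $\mathbb R^q$ with comparable norms [25]. Jackson's theorem [24] approximates a function of bounded $\alpha$-Hölder norm on a fixed cube within $C\ell^{-\alpha}$, uniformly, by a polynomial of degree at most $\ell$ in each coordinate. Apply it on $[-R,R]^q$ after shifting by $\varphi_0$. The approximants are bounded, so Parseval's identity bounds the Euclidean norms of their Chebyshev coefficients by $C$. Hence (11) is at most
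$$C(\ell^{-2\alpha}+\lambda)^{1/2}(\ell^{-2\beta}+\lambda)^{1/2}\le C\ell^{-(\alpha+\beta)}.$$

It remains to bound the sampling error. An anchor has at least $d^2$ units within distance two, so $n\ge d^2$. If the constant in $\ell$ is small, Theorem 1(a) applies with $k=2q\ell$, and $(Cd)^{2k+2}\le n^{1/4}$. Every estimated entry then has $L^2$ error at most $C\ell^{5/2}d^{-1/2}$. Clipping and projection do not increase the Euclidean and Frobenius errors.

The vectors have $O(\ell^q)$ entries bounded by one, and the inverse matrices have norm at most $1/\lambda$. By the resolvent identity, the expected sampling error in (3) is at most
$$C\ell^{2q}\lambda^{-2}\ell^{5/2}d^{-1/2}\le C\ell^{-(\alpha+\beta)},$$
because $d\ge\ell^A$. The error $Cd^{-1/2}$ from Lemma 1 is also at most $C\ell^{-(\alpha+\beta)}$. This proves (b).

**(c)** Use (3) tuned with $\alpha=\beta=1$. Then $\ell\to\infty$ and $\lambda\to0$. The bound on the sampling error uses only Assumptions 1 and 2, so that error tends to zero. In a fixed model, $w$ and $\bar\mu_t$ are bounded, and polynomials are dense in $L^2$ of any finite measure on a cube. Both factors in (11) therefore tend to zero. Lemma 1 completes the proof. ∎
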